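# Simultaneous Post-Contextual-Bandit Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

An experiment run by a contextual bandit is rarely used to answer just one question. Analysts compare policies, pool subgroups, and choose contrasts after seeing the results. The Contextual Adaptive Doubly Robust (CADR) estimator gives a valid confidence interval for one prespecified target, but it reweights the data differently for each target. We ask whether one set of weights can serve a whole linear space of targets without losing precision for any of them. It can. We construct the Joint CADR (JCADR) estimator, which is linear in the target and has asymptotically exact simultaneous intervals with the classical Scheffé critical value. On every dataset and for every target, its standard error is at most that of CADR. The construction chooses a square root of each round's inverse covariance using the information accumulated so far. We also prove that the two obvious alternatives fail. Every square root that depends only on the current round can lose a polynomial factor, and the separate CADR intervals can require a critical value of order at least $\sqrt{\log T}$, even in dimension two.

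## 1 Introduction

After a randomized trial, simultaneous inference on a linear family of causal effects is routine. The doubly robust estimator is linear in the target, so subgroup estimates add up to the overall estimate. Replacing the normal critical value by Scheffé's then protects every linear combination, including those suggested by the data (Scheffé, 1953).

Adaptive experiments break this routine. Bibaut et al. (2021) restore asymptotic normality after a contextual bandit by dividing each doubly robust score by its conditional standard deviation. That standard deviation depends on the target. Their CADR estimates therefore need not add up, and no single confidence ellipsoid lies behind their intervals. One might expect shared weights to require a compromise, since different targets are best measured in different rounds.

We show that no compromise is needed. A vector of scores can be standardized by any square root of its inverse covariance. The central limit theorem is indifferent to this choice, but the precision of the estimator is not. A short recursion selects roots that do at least as well as CADR for all targets at once.

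### 1.1 Problem Statement and Notation

**The data.** We observe $O(t)=(X(t),A(t),Y(t))$ for $t=1,\dots,T$, and write $\mathcal F_t$ for the history through round $t$. Given $\mathcal F_{t-1}$, the context has law $Q_X$, the action has density $g_t(\cdot\mid X(t))$ with respect to a finite measure $\mu$, and the outcome $Y(t)\in[-1,1]$ has law $Q_Y(\cdot\mid A(t),X(t))$. The laws $Q_X,Q_Y$ are unknown. The policy $g_t$ is known and $\mathcal F_{t-1}$-measurable, and need not converge. Let $\nu=Q_X\otimes\mu$, and let $\bar Q_0(a,x)$ be the conditional mean outcome.

**The target parameters.** For a bounded function $g^*(a\mid x)\in\mathbb R^d$, define
$$\Psi_0=\int g^*\bar Q_0\,d\nu\in\mathbb R^d .$$
The coordinates of $g^*$ may be policies, differences of policies, or their restrictions to subgroups. We want inference on $c^\top\Psi_0$ for all nonzero $c\in\mathbb R^d$ together.

**Doubly robust scores.** For an outcome model $\bar Q$, let
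$$D(g,\bar Q)(x,a,y)=\frac{g^*(a\mid x)}{g(a\mid x)}\big(y-\bar Q(a,x)\big)+\int \bar Q(a',x)g^*(a'\mid x)\,d\mu(a').$$
Given $\mathcal F_{t-1}$-measurable models $\widehat Q_{t-1}$ with values in $[-1,1]$, set $D_t=D(g_t,\widehat Q_{t-1})(O(t))$. Then $E[D_t\mid\mathcal F_{t-1}]=\Psi_0$, whether or not the model is correct. Let $\Sigma_t=\operatorname{Cov}(D_t\mid\mathcal F_{t-1})$, and let $\widehat\Sigma_t$ be a positive definite, $\mathcal F_{t-1}$-measurable estimate of it.

**The benchmark.** With $\widehat\sigma_t^2(c)=c^\top\widehat\Sigma_tc$, the CADR estimate of $c^\top\Psi_0$ and its standard error are
$$\widehat\Psi^{\rm CADR}_T(c)=\frac{\sum_t\widehat\sigma_t(c)^{-1}c^\top D_t}{\sum_t\widehat\sigma_t(c)^{-1}},\qquad s_T^{\rm CADR}(c)=\frac{\sqrt T}{\sum_t\widehat\sigma_t(c)^{-1}}.$$

**Matrix notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\preceq$ for the positive semidefinite order. The powers $\pm1/2$ denote symmetric roots. The symbol $\lesssim$ hides a constant factor.

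### 1.2 Related Literature and Challenges for Simultaneous Inference

**Stabilized estimators for one target.** Inverse standard deviation weighting was used by Luedtke and van der Laan (2016). Stabilized estimators were developed for bandits by Hadad et al. (2021), and for contextual bandits by Bibaut et al. (2021) and Zhan et al. (2021). Another line of work avoids stabilization by imposing stability conditions on the design (Guo and Xu, 2026; Shen et al., 2026). We impose none.

**Stabilized estimators for vectors.** Zhang et al. (2021) treat correctly specified M-estimators. Closest to us are Leiner et al. (2025), who allow misspecification when propensities are bounded away from zero, and Lin et al. (2023), who study partially linear models. Both standardize a vector score by the symmetric inverse root of its covariance. Lin et al. also build a separate estimator for each fixed direction, with a standard error of the same form as CADR's. We combine the joint validity of the first construction with the precision of the second.

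**Logarithmic factors.** In linear models, self-normalized confidence ellipsoids have radius of order $\sqrt{d\log T}$ (Abbasi-Yadkori et al., 2011). Khamaru et al. (2021) show that a logarithm is unavoidable when error is measured against least-squares standard errors. Against CADR's standard errors, we show that it is avoidable.

**Matrix means.** Our algebraic tools are classical. The extremal description of the matrix geometric mean is due to Pusz and Woronowicz (1975) and Ando (1979), and the order properties we use belong to the theory of Kubo and Ando (1980). Update (2) below also arises in control theory, as an inner ellipsoidal approximation of a Minkowski sum (Chernousko, 1994; Kurzhanski and Vályi, 1997). To our knowledge, it has not been used to choose stabilizing weights.

### 1.3 Contributions

We construct a vector estimator that is at least as precise as every scalar CADR estimator, in the sense of Theorem 1. We bound its simultaneous coverage error in finite samples (Theorem 2). We show that the required covariances can be estimated under a weaker exploration condition than the one Bibaut et al. use for a single variance (Theorem 3). Finally, we prove that neither a memoryless choice of root nor a constant enlargement of the CADR intervals can give the same guarantees (Theorem 4).

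## 2 Construction and Analysis of the Generic Joint Estimator

This section takes the covariance estimates as given. Section 3 constructs them.

### 2.1 Construction of the Estimator

**Stabilizing weights.** Call an $\mathcal F_{t-1}$-measurable $d\times d$ matrix $W_t$ *stabilizing* if $W_t\widehat\Sigma_tW_t^\top=I$. This determines $W_t$ only up to an orthogonal factor on the left. Any stabilizing sequence defines
$$G_t=\sum_{s=1}^tW_s,\qquad \widehat\Psi_T=G_T^{-1}\sum_{t=1}^TW_tD_t,\qquad s_T(c)=\sqrt T\,|G_T^{-\top}c|,$$
provided $G_T$ is invertible. We call $s_T(c)$ the standard error. It is the scale that multiplies the critical value in the interval for $c^\top\Psi_0$.

**The choice of root.** JCADR takes $W_1=\widehat\Sigma_1^{-1/2}$ and, for $t\ge2$,
$$W_t=P_tG_{t-1},\qquad P_t=\big(G_{t-1}\widehat\Sigma_tG_{t-1}^\top\big)^{-1/2}.\tag{1}$$
That is, we move to coordinates in which the current confidence ellipsoid is a ball, and take the symmetric root there. These weights are stabilizing, and $G_t=(I+P_t)G_{t-1}$ is always invertible.

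The matrices $J_t=G_t^\top G_t$ satisfy
$$J_t=J_{t-1}+2\,\big(J_{t-1}\,\#\,\widehat\Sigma_t^{-1}\big)+\widehat\Sigma_t^{-1},\tag{2}$$
where $\#$ is the matrix geometric mean (Appendix A). For $d=1$ this reads $\sqrt{J_t}=\sqrt{J_{t-1}}+\widehat\sigma_t^{-1}$, and we recover CADR.

### 2.2 Precision guarantees

Our main result is deterministic.

**Theorem 1.** *For every sequence of positive definite matrices $\widehat\Sigma_1,\dots,\widehat\Sigma_T$, the weights (1) have the following properties.*

1. *For every $c\ne0$,*
$$s_T(c)\le s_T^{\rm CADR}(c).$$
2. *More generally, let $L$ be a $k\times d$ matrix of rank $k$, and let $J_T'$ be computed from $k\times k$ matrices $\Sigma_t'\succeq L\widehat\Sigma_tL^\top$. Then $LJ_T^{-1}L^\top\preceq (J_T')^{-1}$.*
3. *If $L$ is invertible, replacing $(D_t,\widehat\Sigma_t)$ by $(LD_t,L\widehat\Sigma_tL^\top)$ replaces $\widehat\Psi_T$ by $L\widehat\Psi_T$ and leaves each target's standard error unchanged.*
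4. *Given $G_{t-1}$, the matrix in (1) is the only stabilizing $W$ for which $G_{t-1}+W$ is invertible and*
$$\frac1{|(G_{t-1}+W)^{-\top}c|}\ \ge\ \frac1{|G_{t-1}^{-\top}c|}+\frac1{\widehat\sigma_t(c)}\qquad\text{for all }c\ne0.$$

**Remark 1.** By part 2, adding targets never increases the standard error of an existing target, and neither does making a round less noisy. By part 3, the procedure depends on the space of targets and not on its basis. Part 1 is an equality when $\widehat\Sigma_t$ is constant. In other designs the gain can be polynomial in $T$ (Theorem 4).

### 2.3 Asymptotic normality guarantees

**Assumption 1** (Nondegeneracy). *For some $\lambda>0$, almost surely $\Sigma_t\succeq\lambda I$ for all $t$.*

Since $\Sigma_t\succeq\int g^*g^{*\top}\operatorname{Var}(Y\mid a,x)/g_t\,d\nu$, it suffices that the policies are uniformly bounded, the outcome variance is bounded below, and the coordinates of $g^*$ are linearly independent in $L_2(\nu)$.

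**Assumption 2** (Consistent covariance estimators). *With $\rho_t=\|\widehat\Sigma_t^{-1/2}\Sigma_t\widehat\Sigma_t^{-1/2}-I\|$, the average $\bar\rho_T=T^{-1}\sum_t\rho_t$ tends to zero in probability.*

**Assumption 3** (Exploration rate). *For some $c_0>0$ and $\alpha\in[0,1/2)$, almost surely $g_t(a\mid x)\ge c_0t^{-\alpha}$ for all $t,a,x$.*

**Theorem 2.** *Let $b_T$ be a deterministic bound on $|\Sigma_t^{-1/2}(D_t-\Psi_0)|$ for $t\le T$. There is an absolute constant $C$ such that, for all $q\ge0$ and $\tau>0$,*
$$\left|\Pr\Big[|c^\top(\widehat\Psi_T-\Psi_0)|\le q\,s_T(c)\ \ \forall c\Big]-\Pr[\chi_d^2\le q^2]\right|\le C\Big(\frac{d\,b_T}{\sqrt T}\Big)^{1/4}+C(d\tau)^{1/3}+\Pr[\bar\rho_T>\tau].$$
*For fixed $d$, under Assumptions 1–3, the left side tends to zero and*
$$T^{-1/2}G_T(\widehat\Psi_T-\Psi_0)\xrightarrow{d}\mathcal N(0,I_d).$$

**Remark 2.** The bound depends on the bandit algorithm only through $b_T$ and $\bar\rho_T$, so the algorithm may vary with $T$. If $\lambda$ and the coordinatewise bound on $g^*$ are fixed, then $b_T\lesssim\sqrt d\,T^\alpha$. The first term then vanishes whenever $d=o(T^{(1-2\alpha)/3})$.

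## 3 Construction of the Conditional Covariance Estimator and JCADR

**Importance sampling across rounds.** Bibaut et al. estimate the current variance by reweighting past observations to the current policy. We use the matrix version of their idea:
$$\widehat M_t=\frac1{t-1}\sum_{s<t}\frac{g_t}{g_s}(A(s)\mid X(s))\,\big(DD^\top\big)(g_t,\widehat Q_{s-1})(O(s)),\qquad \bar D_t=\frac1{t-1}\sum_{s<t}D_s.\tag{3}$$

> **Algorithm 1: The JCADR Estimator and Simultaneous Confidence Intervals**
>
> **Input:** the data, the policies, the targets $g^*$, an outcome regression method, and a level $1-\epsilon$.
>
> For $t=1,\dots,T$:
> 1. Fit $\widehat Q_{t-1}$ to the first $t-1$ observations and compute $D_t$.
> 2. Set $\widehat\Sigma_t=\widehat M_t-\bar D_t\bar D_t^\top$. Use $I$ instead if $t=1$ or this matrix is not positive definite.
> 3. Compute $W_t$ and $G_t$ as in Section 2.1.
>
> **Return** $\widehat\Psi_T$ and $\operatorname{CI}(c)=[c^\top\widehat\Psi_T\pm q_d\,s_T(c)]$, where $q_d^2$ is the $(1-\epsilon)$-quantile of $\chi_d^2$.

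**Consistency guarantee.** The next two assumptions are those of Bibaut et al., with a uniform reference policy.

**Assumption 4** (Outcome regression convergence). *For some fixed $\bar Q_1$ and $\beta>0$, almost surely $\int|\widehat Q_t-\bar Q_1||g^*|\,d\nu=O(t^{-\beta})$.*

**Assumption 5** (Complexity of the logging policies). *Every $g_t$ lies in a fixed, uniformly bounded class $\mathcal G$ with bracketing entropy $\log N_{[\,]}(r,\mathcal G,L_2(\nu))\lesssim r^{-p}$, for some $p>0$.*

**Theorem 3.** *Fix $d$. If Assumptions 1 and 3–5 hold with $\alpha<\min\{\beta,\,2/(4+3p)\}$, then the estimates in Algorithm 1 satisfy $\rho_t\to0$ almost surely.*

**Remark 3.** The corresponding exponent in Bibaut et al. is $\min\{\beta,1/(3+p),1/(1+2p)\}$. Because $(4+3p)/2$ is the average of $3+p$ and $1+2p$, our restriction in terms of $p$ is strictly weaker unless $p=2$. We gain by controlling relative rather than absolute error, which is all that stabilization needs.

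**JCADR asymptotics.** Theorems 1–3 combine to answer our question.

**Corollary 1** (JCADR inference). *Under the conditions of Theorem 3,*
$$\Pr\big[c^\top\Psi_0\in\operatorname{CI}(c)\text{ for all }c\big]\to1-\epsilon .$$
*On every dataset, each $\operatorname{CI}(c)$ has half-width at most $q_d\,s_T^{\rm CADR}(c)$.*

For example, let $\hat c$ maximize the lower endpoint of $\operatorname{CI}(c)$ over all mixtures of $d$ policies. On the coverage event, every mixture $c$ satisfies $\hat c^\top\Psi_0\ge c^\top\Psi_0-2q_d\,s_T^{\rm CADR}(c)$.

## 4 Analytical Evaluation

We compare JCADR with its natural competitors. All methods are given the true covariances, $\widehat\Sigma_t=\Sigma_t$, so no failure below is caused by variance estimation.

### 4.1 Baseline Estimators

*Separate CADR* computes $\widehat\Psi_T^{\rm CADR}(c)$ for each $c$ and uses a common critical value.

A *memoryless rule* uses stabilizing weights that are deterministic functions of $(t,T,\Sigma_t)$. This includes symmetric, Cholesky and principal-component roots, in any fixed basis. We write $s_T^{\rm rule}$ for its standard error, and set this to infinity if its $G_T$ is singular.

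### 4.2 A Two-Armed Contextual Experiment

Let $X$ be uniform on $[0,1]$, let the actions be $\pm1$, and let $Y$ be an independent fair sign. We use the correct outcome model $\widehat Q_t=0$. Take $g^*(a\mid x)=a\,\phi(x)$ with $\phi(x)=(1,x)^\top$. The two targets are the average treatment effect and its moment against $X$, and $\Psi_0=0$.

Fix $\alpha\in(0,1/2)$, and put $\gamma=\alpha/(3+\alpha)$ and $w=T^{-\gamma}$. A policy $g$ has score covariance
$$\int_0^1\frac{\phi(x)\phi(x)^\top}{g(1\mid x)g(-1\mid x)}\,dx .$$
Let $g^z$ randomize equally, except on the window $[z-w/2,z+w/2]\subset[0,1]$, where $g^z(1\mid x)g^z(-1\mid x)=(4+w^{-3})^{-1}$. Its covariance is
$$\Sigma^z=S+w^{-2}\phi(z)\phi(z)^\top,\qquad S=4\int_0^1\phi\phi^\top dx+\tfrac1{12}e_2e_2^\top,\tag{4}$$
where $e_1,e_2$ are the coordinate vectors.

Our designs randomize equally for at least the first $n_0=\lceil wT\rceil$ rounds, and then use policies $g^z$. Since $w^3=(wT)^{-\alpha}$, they satisfy $g_t\ge t^{-\alpha}/5$. Assumptions 1–3 therefore hold, and JCADR has asymptotically exact simultaneous coverage in all of them.

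### 4.3 Results

**Theorem 4.** *In this experiment, the following hold for large $T$, with constants depending only on $\alpha$.*

1. *For every memoryless rule, there are a non-adaptive design and a target $c$ with*
$$s_T^{\rm rule}(c)\gtrsim T^{\gamma/2}\,s_T^{\rm CADR}(c).$$
2. *There is an adaptive design under which, with probability tending to one,*
$$\sup_{c\ne0}\frac{|\widehat\Psi_T^{\rm CADR}(c)-c^\top\Psi_0|}{s_T^{\rm CADR}(c)}\gtrsim\sqrt{\log T}.$$
3. *There is a non-adaptive design under which JCADR's standard error for the average treatment effect satisfies*
$$s_T(e_1)\lesssim T^{-\gamma}s_T^{\rm CADR}(e_1).$$

In parts 1 and 3 the weights are deterministic, so the standard errors are the actual root mean squared errors. Part 2 shows that separate CADR can have simultaneous coverage tending to zero for any fixed critical value.

The exponent in part 1 is sharp. Let $\kappa$ be the ratio of the largest to the smallest eigenvalue occurring among $\Sigma_1,\dots,\Sigma_T$. In our experiment, $\kappa^{1/4}$ has order $T^{\gamma/2}$.

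**Proposition 1.** *In any experiment, the symmetric rule $W_t=\Sigma_t^{-1/2}$ satisfies $s_T^{\rm rule}(c)\le\kappa^{1/4}s_T^{\rm CADR}(c)$ for all $c\neq0$.*

In dimension two, the best memoryless rule thus has worst-case loss of order $\kappa^{1/4}$. Recursion (1) removes this loss.

## 5 Conclusions

Adaptive data collection calls for different scalar weights for different targets, but one sequence of matrix weights matches them all. The resulting estimates add up across subgroups and policies. Their simultaneous intervals use the same critical value as in a randomized trial, with standard errors no larger than CADR's.

## 6 Societal Impact and Limitations

Simultaneous intervals protect against selective reporting within the chosen space of targets. That space must be fixed in advance.

Our normality result concerns the vector $G_T(\widehat\Psi_T-\Psi_0)$. Because $G_T$ is random, it does not justify pairing $s_T(c)$ with the one-dimensional critical value. For a few prespecified targets, CADR with a Bonferroni correction may give shorter intervals. We do not claim efficiency among all estimators. Theorem 4 concerns worst-case designs that depend on the horizon, and we have not measured the gains on real data.

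# Supplementary Material

## A Proof of the precision guarantees

We include a proof of the classical extremal property of the geometric mean.

**Lemma 1.** *Let $G$ be invertible, $J=G^\top G$, $B$ positive definite, and $P=(G^{-\top}BG^{-1})^{1/2}$. Then $J\,\#\,B:=G^\top PG$ is the greatest symmetric matrix $H$ such that*
$$\begin{pmatrix}J&H\\H&B\end{pmatrix}\succeq0 .$$
*In particular, it depends on $G$ only through $J$.*

*Proof.* Write $H=G^\top RG$ with $R$ symmetric. By congruence and the Schur complement, the block inequality is equivalent to $R^2\preceq P^2$. This holds for $R=P$. Since the square root is operator monotone, it also implies $R\preceq(R^2)^{1/2}\preceq P$. ∎

Expanding $J_t=G_{t-1}^\top(I+P_t)^2G_{t-1}$ now gives (2).

*Proof of Theorem 1.*

**Part 2.** For positive definite $J$ and $J'$,
$$LJ^{-1}L^\top\preceq(J')^{-1}\iff L^\top J'L\preceq J,\tag{5}$$
because both sides say that $\|(J')^{1/2}LJ^{-1/2}\|\le1$.

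Suppose $L^\top J'L\preceq J$ and $L^\top B'L\preceq B$, and put $H'=J'\,\#\,B'$. Then
$$\begin{pmatrix}J&L^\top H'L\\L^\top H'L&B\end{pmatrix}\succeq\begin{pmatrix}L&0\\0&L\end{pmatrix}^{\!\top}\begin{pmatrix}J'&H'\\H'&B'\end{pmatrix}\begin{pmatrix}L&0\\0&L\end{pmatrix}\succeq0 .$$
Lemma 1 gives $L^\top H'L\preceq J\,\#\,B$. Hence
$$L^\top\big(J'+2(J'\,\#\,B')+B'\big)L\preceq J+2(J\,\#\,B)+B.\tag{6}$$
By (5), the hypothesis of part 2 says that $L^\top(\Sigma_t')^{-1}L\preceq\widehat\Sigma_t^{-1}$ for each $t$. In particular, $L^\top J_1'L\preceq J_1$. Induction with (2) and (6) gives $L^\top J_T'L\preceq J_T$, and (5) finishes the proof.

**Part 1.** Take $L=c^\top$ and $\Sigma_t'=\widehat\sigma_t^2(c)$ in part 2. Then $J_T'=(\sum_t\widehat\sigma_t(c)^{-1})^2$, while $s_T(c)^2=Tc^\top J_T^{-1}c$.

**Part 3.** The transformed first weight is stabilizing, so it equals $UW_1L^{-1}$ for an orthogonal $U$. If the transformed $G_{t-1}$ is $UG_{t-1}L^{-1}$, then (1) makes the transformed $W_t$ equal to $UW_tL^{-1}$. By induction this holds for all $t$. Substituting into the definitions of $\widehat\Psi_T$ and $s_T$ proves the claim.

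**Part 4.** Write $G=G_{t-1}$ and $P=P_t$. Our weight satisfies the inequality by (5) and (6), applied with $L=c^\top$, $J'=|G^{-\top}c|^{-2}$ and $B'=\widehat\sigma_t(c)^{-2}$.

Conversely, suppose a stabilizing $W$ satisfies it. Write $W=UPG$ with $U$ orthogonal. Let $Pe=\ell e$ with $|e|=1$, and take $c=G^\top e$. Then $|G^{-\top}c|=1$ and $\widehat\sigma_t(c)=1/\ell$. The inequality says that $y=(I+UP)^{-\top}e$ has $|y|\le1/(1+\ell)$. Therefore
$$1=y^\top(I+UP)e\le\frac{|e+\ell Ue|}{1+\ell}.$$
This forces $Ue=e$. The eigenvectors of $P$ span $\mathbb R^d$, so $U=I$. ∎

## B Proof of the asymptotic normality of JCADR

*Proof of Theorem 2.* Let $\xi_t=W_t(D_t-\Psi_0)$ and
$$M=T^{-1/2}\sum_t\xi_t=T^{-1/2}G_T(\widehat\Psi_T-\Psi_0).$$
By Cauchy–Schwarz and its equality case, the simultaneous coverage event is exactly $\{|M|\le q\}$.

Each $W_t$ is an $\mathcal F_{t-1}$-measurable orthogonal matrix times $\widehat\Sigma_t^{-1/2}$. Given $\mathcal F_{t-1}$, the vector $\xi_t$ therefore has mean zero and covariance within $\rho_t$ of $I$ in operator norm. Also $|\xi_t|^2\le(1+\rho_t)b_T^2$. Note that $b_T^2\ge d$.

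**Gaussian replacement.** We use Lindeberg's method. Let $Z,Z_1,\dots,Z_T$ be independent standard Gaussian vectors, independent of the data. Call round $t$ *kept* if $\sum_{s\le t}\rho_s\le\tau T$, which is an $\mathcal F_{t-1}$-measurable event. Put $\tilde\xi_t=\xi_t$ in kept rounds and $\tilde\xi_t=Z_t$ otherwise. Then $\tilde M=T^{-1/2}\sum_t\tilde\xi_t$ equals $M$ on $\{\bar\rho_T\le\tau\}$.

Let $f$ be bounded and smooth, with second and third derivatives bounded by $K_2$ and $K_3$ in operator norm. With $V_t=T^{-1/2}(\sum_{s<t}\tilde\xi_s+\sum_{s>t}Z_s)$,
$$Ef(\tilde M)-Ef(Z)=\sum_tE\big[f(V_t+\tilde\xi_t/\sqrt T)-f(V_t+Z_t/\sqrt T)\big].$$
Condition the $t$th term on $\mathcal F_{t-1}$ and $(Z_s)_{s\ne t}$, and expand around $V_t$. The linear terms vanish, and there are three cases.

- If $t$ is not kept, the term is zero.
- If $t$ is kept and $\rho_t\le1$, both third absolute moments are $\lesssim db_T$. A second-order expansion bounds the term by a constant times $K_2d\rho_t/T+K_3db_T/T^{3/2}$.
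- If $t$ is kept and $\rho_t>1$, a first-order expansion bounds it by $K_2d(2+\rho_t)/(2T)\lesssim K_2d\rho_t/T$.

The kept $\rho_t$ sum to at most $\tau T$. Thus
$$|Ef(\tilde M)-Ef(Z)|\lesssim K_2d\tau+K_3db_T/\sqrt T.\tag{7}$$

**Smoothing the ball.** Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals one on $(-\infty,1]$ and zero on $[2,\infty)$. For $h>0$ and $r\in\mathbb R$, set
$$f(x)=\psi\big((\sqrt{|x|^2+h^2}-r)/h\big).$$
Then $\mathbf 1\{|x|\le r\}\le f(x)\le\mathbf 1\{|x|\le r+2h\}$. Moreover $K_2\lesssim h^{-2}$ and $K_3\lesssim h^{-3}$, with absolute constants. The density of $|Z|$ is bounded uniformly in $d$. Applying (7) with $r=q$ and $r=q-2h$, and taking $h=(d\tau)^{1/3}+(db_T/\sqrt T)^{1/4}$, proves the stated bound.

**The limit.** Under Assumptions 1 and 3 we may take $b_T=O(T^\alpha)=o(\sqrt T)$. By Assumption 2, some sequence $\tau_T\to0$ has $\Pr[\bar\rho_T>\tau_T]\to0$. The bound then vanishes. Also, (7) gives $Ef(M)\to Ef(Z)$ for every smooth compactly supported $f$, which proves convergence in distribution. ∎

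## C Estimation of $\Sigma_t$ via sequential importance sampling

We use a standard multiplicative concentration bound.

**Lemma 2.** *Let $Z_1,\dots,Z_n\in[0,B]$ be adapted, with conditional means $m_s$, and let $0<\eta\le1$. With probability at least $1-2e^{-x}$,*
$$\Big|\sum_s(Z_s-m_s)\Big|\le\eta\sum_sm_s+Bx/\eta .$$

*Proof.* Since $e^y\le1+y+y^2$ for $|y|\le1$, the conditional mean of $e^{\pm\eta Z_s/B}$ is at most $e^{(\pm\eta+\eta^2)m_s/B}$. Apply Markov's inequality to the two resulting supermartingales. ∎

*Proof of Theorem 3.* Fix a small $\eta>0$. Constants below do not depend on $t$ or $\eta$. We may assume $c_0\le1$. Put $\delta=c_0t^{-\alpha}$, so that $g_s\ge\delta$ for $s\le t$. Let $\Pi$ denote integration against the finite measure $\nu(dx,da)\,Q_Y(dy\mid a,x)$.

**Decomposition.** For a unit vector $c$ and a model $\bar Q$ with values in $[-1,1]$, define the uniformly bounded functions
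$$R=c^\top g^*\,(y-\bar Q),\qquad m=\int c^\top g^*\,\bar Q\,d\mu .$$
For a positive function $g$, set
$$F(g,c)=\frac{(R+gm)^2}{g}=\frac{R^2}{g}+2Rm+gm^2 .$$
For any integrand $f$ that depends on $\bar Q$, write $f_s$ for its value at $\bar Q=\widehat Q_{s-1}$, and define
$$\widehat Ef=\frac1{t-1}\sum_{s<t}\frac{f_s(O(s))}{g_s(A(s)\mid X(s))},\qquad \bar Ef=\frac1{t-1}\sum_{s<t}\Pi f_s .$$
When the other arguments of $f$ are deterministic, each term of $\bar Ef$ is the conditional mean of the corresponding term of $\widehat Ef$. Moreover,
$$c^\top\widehat M_tc=\widehat EF(g_t,c),\qquad \Pi F_t(g_t,c)=c^\top\Sigma_tc+(c^\top\Psi_0)^2.\tag{8}$$

**Relative width of a bracket.** Cover $\{g\in\mathcal G:g\ge\delta\}$ by brackets $[l,u]$ of $L_2(\nu)$-width $r=\eta\delta^{3/2}$. After truncation, $\delta\le l\le u\le C$. For $g\in[l,u]$,
$$|F(g,c)-F(u,c)|\le\Omega:=R^2\,\frac{u-l}{lu}+m^2(u-l).$$
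We have $R^4/u^2\lesssim\delta^{-1}R^2/u$ and $R^2/u\lesssim1+F(u,c)$. By Cauchy–Schwarz,
$$\Pi\Omega\lesssim\delta^{-1}r\,\big(\Pi[R^4/u^2]\big)^{1/2}+r\lesssim\eta\big(1+\Pi F(u,c)\big).\tag{9}$$

**Uniform concentration.** Take an $\eta\delta^2$-net of the unit sphere. Apply Lemma 2, with $B=C\delta^{-2}$, to $F(u,c)$ and $\Omega$ for every bracket and every point of the net. The choice $x=C(r^{-p}+\log(t/\eta))$ makes the total failure probability at most $t^{-2}$. Since $\alpha(2+3p/2)<1$, we have $Bx/(\eta t)\to0$.

By Borel–Cantelli, almost surely for all large $t$, each of these integrands satisfies $|\widehat Ef-\bar Ef|\le\eta(1+\bar Ef)$. Together with (9), this gives
$$|(\widehat E-\bar E)F(g,c)|\le|(\widehat E-\bar E)F(u,c)|+\widehat E\Omega+\bar E\Omega\lesssim\eta\big(1+\bar EF(u,c)\big).$$
For small $\eta$, (9) also gives $1+\bar EF(u,c)\le2(1+\bar EF(g,c))$. The summands are $C\delta^{-2}$-Lipschitz in $c$, so we can pass from the net to the sphere. The bound is uniform in $g$, and so applies to the random policy $g_t$. We obtain, for all unit $c$,
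$$|(\widehat E-\bar E)F(g_t,c)|\lesssim\eta\big(1+\bar EF(g_t,c)\big).\tag{10}$$

**Approximation error.** Changing $\bar Q$ to $\bar Q'$ changes $\Pi F(g_t,c)$ by at most $C\delta^{-1}\int|\bar Q-\bar Q'||g^*|\,d\nu$. We may assume $\alpha<\beta<1$. Assumption 4 then gives, uniformly in $c$,
$$\bar EF(g_t,c)-\Pi F_t(g_t,c)=O(t^{\alpha-\beta})\quad\text{almost surely}.$$
Since $|D_s|\lesssim s^\alpha$ and $\alpha<1/2$, Azuma's inequality and Borel–Cantelli give $\bar D_t\to\Psi_0$ almost surely.

Combine these two facts with (8), (10) and $\Sigma_t\succeq\lambda I$. Almost surely, for all large $t$ and all $c$,
$$|c^\top(\widehat M_t-\bar D_t\bar D_t^\top-\Sigma_t)c|\le C\eta\,c^\top\Sigma_tc .$$
Letting $\eta\to0$ along a sequence shows that $\widehat M_t-\bar D_t\bar D_t^\top$ is eventually positive definite and that $\rho_t\to0$. ∎

## D Proofs for the baseline estimators

Write $\sigma_t^2(c)=c^\top\Sigma_tc$ and $c_z=(-z,1)^\top$, so that $c_z^\top\phi(x)=x-z$. By (4), $\sigma_t(c_z)\lesssim1$ in every round that uses $g^z$. Hence
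$$s_T^{\rm CADR}(c_z)\lesssim T^{-1/2}\quad\text{if $g^z$ is used in at least $T/3$ rounds.}\tag{11}$$

### D.1 Memoryless rules

*Proof of Theorem 4, part 1.* Let $W_t^z$ be the rule's weight in round $t$ when the covariance is $\Sigma^z$. Then $(W_t^z)^\top W_t^z=(\Sigma^z)^{-1}$, so (4) gives
$$\|W_t^z\|\lesssim1,\qquad |W_t^z\phi(z)|\le w.\tag{12}$$

**Two policies with nearly parallel weights.** Define $u_z=T^{-1}\sum_{t>n_0}W_t^ze_2\in\mathbb R^2$, which has bounded length. Let $N=\lceil w^{-1/2}\rceil$, and consider the points $1/4+i/(2N)$ for $i=0,\dots,N$. By the pigeonhole principle, there are two of them, $z\ne z'$, such that $u_z$ and $u_{z'}$ lie on lines through the origin at angle at most $\pi/N$. Rescaling the longer vector to match the shorter, we find scalars $\theta,\theta'$ with
$$\max(|\theta|,|\theta'|)=1,\qquad|\theta u_z-\theta'u_{z'}|\lesssim1/N .$$
Put $\Delta=z'-z$ and $v=\theta\phi(z')+\theta'\phi(z)$. Then
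$$v=(\theta+\theta')\phi(z)+\theta\Delta e_2=(\theta+\theta')\phi(z')-\theta'\Delta e_2.\tag{13}$$

**The design.** Assign each round after $n_0$ to $g^z$ or $g^{z'}$ by an independent fair coin. The first $n_0$ rounds contribute $O(w)$ to $G_Tv/T$. By (12) and (13), the mean of $G_Tv/T$ over the coins is
$$\tfrac12\Delta(\theta u_z-\theta'u_{z'})+O(w),$$
and its variance is $O(1/T)$. By Chebyshev's inequality, some fixed assignment uses each policy at least $T/3$ times and has
$$|G_Tv|/T\lesssim|\Delta|/N+w+T^{-1/2}\lesssim|\Delta|/N .$$
The last step uses $T^{-1/2}\le w\lesssim N^{-2}$ and $|\Delta|\ge1/(2N)$.

**The target.** We have $c_z^\top v=\theta\Delta$ and $c_{z'}^\top v=-\theta'\Delta$. So one $c\in\{c_z,c_{z'}\}$ has $|c^\top v|=|\Delta|$. If $G_T$ is singular there is nothing to prove. Otherwise,
$$s_T^{\rm rule}(c)\ge\sqrt T\,\frac{|c^\top v|}{|G_Tv|}\gtrsim\frac N{\sqrt T}.$$
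Since $N\ge T^{\gamma/2}$, comparison with (11) proves the claim. ∎

*Proof of Proposition 1.* Take $|c|=1$, and put $H=\sum_t\sigma_t(c)^{-1}$ and $G=\sum_t\Sigma_t^{-1/2}$. Two applications of Cauchy–Schwarz give
$$\Sigma_t^{-1/2}\succeq\frac{cc^\top}{c^\top\Sigma_t^{1/2}c}\succeq\frac{cc^\top}{\sigma_t(c)} .$$
Thus $G\succeq Hcc^\top$, and $c^\top G^{-1}c\le1/H$ by (5). Also $G\succeq\kappa^{-1/2}HI$. It follows that $|G^{-1}c|^2\le\|G^{-1}\|\,c^\top G^{-1}c\le\kappa^{1/2}/H^2$. ∎

### D.2 Separate CADR

*Proof of Theorem 4, part 2.* We use bisection, as in the classical mistake bound for thresholds (Littlestone, 1988). Let
$$K=\lfloor\tfrac12\log_2(1/w)\rfloor,\qquad n=\lfloor(T-n_0)/K\rfloor .$$
Randomize equally for the first $T-Kn=o(T)$ rounds, and then run $K$ stages of $n$ rounds each.

**The design.** Start from the interval $I_1=[0,1]$. Stage $j$ uses $g^{z_j}$, where $z_j$ is the midpoint of $I_j$. Its window lies in $[0,1]$ because $2^{-K}\ge\sqrt w$. Write $D_t=\phi(X(t))\zeta_t$, where $\zeta_t=A(t)Y(t)/g_t(A(t)\mid X(t))$, and put
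$$U_j=\frac w{\sqrt n}\sum_{t\in\text{stage }j}\zeta_t,\qquad V_j=\frac1{\sqrt n}\sum_{t\in\text{stage }j}(X(t)-z_j)\zeta_t .$$
Let $I_{j+1}$ be the left half of $I_j$ if $U_j\ge0$, and the right half otherwise.

**The selected target.** Let $m$ be the midpoint of $I_{K+1}$, and put $\Delta_j=z_j-m$. Then $\Delta_jU_j\ge0$ and $|\Delta_j|\ge2^{-K-1}\ge\sqrt w/2$. By (4), throughout stage $j$,
$$\sigma_t^2(c_m)=c_m^\top Sc_m+\Delta_j^2/w^2=(1+O(w))\,\Delta_j^2/w^2 .$$
Since $c_m^\top D_t=\Delta_j\zeta_t+(X(t)-z_j)\zeta_t$, the CADR statistic at $c_m$ is
$$\frac1{\sqrt T}\sum_t\frac{c_m^\top D_t}{\sigma_t(c_m)}=\sqrt{\frac nT}\sum_{j=1}^K\Big\{(1+O(w))|U_j|+O(\sqrt w)|V_j|\Big\}+o_P(1).\tag{14}$$
The last term comes from the initial rounds. Uniformly in $m$, it is at most a constant times $T^{-1/2}|\sum_{t\le T-Kn}D_t|$.

**The size of the statistic.** Given the earlier stages, $U_j$ is a normalized sum of independent centered variables. They have variance $1+w^2S_{11}$ and are bounded by $5w^{-2}$. Since $\gamma<1/7$, we have $w^{-4}/n\to0$. For large $T$, the conditional moments therefore satisfy $EU_j^2\ge1$ and $EU_j^4\le4$. Hölder's inequality gives
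$$E|U_j|\ge(EU_j^2)^{3/2}(EU_j^4)^{-1/2}\ge1/2 .$$
Chebyshev's inequality for martingale differences now yields $\sum_j|U_j|\ge K/2-O_P(\sqrt K)$. Also $EV_j^2\lesssim1$ by (4), so $\sum_j|V_j|=O_P(K)$. Since $nK/T\to1$, expression (14) is at least $(1/2-o_P(1))\sqrt K$. Finally, $K$ has order $\log T$. ∎

*Proof of Theorem 4, part 3.* After round $n_0$, alternate between $g^{1/4}$ and $g^{3/4}$. In these rounds $\sigma_t(e_1)\ge1/w$. Hence $\sum_t\sigma_t(e_1)^{-1}\lesssim wT$, and
$$s_T^{\rm CADR}(e_1)\gtrsim\frac1{w\sqrt T}.$$
On the other hand, $e_1=2(c_{1/4}-c_{3/4})$, and $s_T$ is a norm. Theorem 1 and (11) give
$$s_T(e_1)\le2s_T^{\rm CADR}(c_{1/4})+2s_T^{\rm CADR}(c_{3/4})\lesssim T^{-1/2}.$$
The ratio of the two standard errors is $O(w)=O(T^{-\gamma})$. ∎
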